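# OPTIMAL TIME SMOOTHING FOR STOCHASTIC ONLINE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic *online bilevel optimization* averages hypergradients over a window of $w$ rounds, and this averaging is commonly read as dividing the variance by $w$. We ask how much variance a window can actually remove. We determine the minimax *bilevel local regret* over $T$ rounds up to constant factors. With $s$ oracle queries per round, outer noise costs $\sigma_f^2/(sw)$ per round, while inner noise costs $(\sigma_g^2/(sw))^{2/3}$, even when the inner problem never changes. A drifting inner solution adds a cost that no window reduces. Without noise the optimal regret is $\Theta(T/w^2)$. One algorithm attains these rates in every Bregman geometry and needs *no bound on the variation of the outer objective*. For a fixed inner solution we also find the exact role of smoothness: a Hölder exponent $\nu$ on one further derivative changes $2/3$ into $(2+2\nu)/(3+\nu)$.

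## 1 INTRODUCTION

Hyperparameter tuning, optimizer learning and actor–critic methods all select an *outer* variable $\lambda$ by its effect on the solution $\beta$ of an *inner* problem. On a data stream both levels are random and change with the round $t=1,\dots,T$:

$$\min_{\lambda\in\mathcal X}F_t(\lambda)+h(\lambda),\qquad F_t(\lambda):=\mathbb E_\xi f_t(\lambda,\beta_t^*(\lambda),\xi),\qquad \beta_t^*(\lambda):=\arg\min_{\beta\in\mathbb R^{d_2}}\mathbb E_\zeta\, g_t(\lambda,\beta,\zeta).\tag{1}$$

Online bilevel optimization was introduced by Tarzanagh et al. (2024). Lin et al. (2023) and Bohne et al. (2024) measure performance by the *bilevel local regret* $BLR_w(T)$, which tests stationarity against the average of the last $w$ hypergradients along the trajectory. Our starting point is *Bregman Geometry for Stochastic Online Bilevel Optimization*, cited as [BG], which presents this time smoothing as variance reduction. All three works state bounds of the form $O(T/w+V_{1,T}+H_{2,T})$. Here $V_{1,T}$ is the variation of the outer objective and $H_{2,T}$ is the drift of the inner solution. Two issues remain.

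**Gap 1: Inner noise.** These bounds treat the two noise sources alike. Outer noise enters a hypergradient estimate linearly and cancels across rounds. Inner noise passes through a nonlinear function of the estimated inner solution, so it can leave a bias. It was not known whether some algorithm can average this bias out.

**Gap 2: Optimality.** We know of no lower bound for this regret that accounts for inner noise, and it was not known whether the $V_{1,T}$ term is needed. Recent work concerns other criteria. Nazari et al. (2025) and Jia & Chen (2026) take $w=1$. Jia et al. (2026) and Bohne et al. (2026) evaluate old objectives at the current point, as in Hazan et al. (2017). For such a criterion, Jia et al. (2026) obtain a tight deterministic rate by querying the old objectives again.

| Algorithm | Noise | Queries per round | $BLR_w(T)$ |
|---|---|---|---|
| OBBO, Bohne et al. (2024) | none | $O(\log T)$ | $O(T/w+V_{1,T}+H_{2,T})$ |
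| SOBBO, Bohne et al. (2024) | both | $O(w)$ | $O(T/w+V_{1,T}+H_{2,T})$ |
| SOBBO, [BG] | both | $O(\log w)$ | same bound stated; see Corollary 5.2 |
| **Algorithm 1** | none | $O(\log w)$ | $\Theta(T/w^2)$ |
| **Algorithm 1** | outer | $s$ | $\Theta(T/w^2+T/(sw))$ |
| **Algorithm 1** | both | $s$ | $\Theta(T/w^2+T/(sw)^{2/3}+(T/s)^{2/3}H_{2,T}^{1/3})$ |

**Table 1: Bounds on bilevel local regret.** Nonzero noise levels are constant. Our rows assume $s\gtrsim\log w$ and $H_{2,T}\le T/s$, and leave $V_{1,T}$ unrestricted.

**Our contributions.**

1. **Regret without outer variation.** A pipelined follow-the-leader method removes $V_{1,T}$ from the bound (Theorem 4).
2. **Matching lower bounds.** Every term of its regret is necessary, with no logarithmic gap (Theorem 5). In particular, the window exponent of inner noise is $2/3$.
3. **Exact batch sizes.** For a fixed inner solution, order $\sqrt w$ queries per round are necessary and sufficient for regret $O(T/w)$. The guarantee $O(T/w+V_{1,T}+H_{2,T})$ requires order $w$ (Corollary 5.2).
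4. **When variance reduction is complete.** For a fixed inner solution, the exponent rises from $2/3$ to $1$ as one more derivative becomes available (Theorem 6).

Section 2 fixes the model. Sections 3 and 4 treat exact and estimated hypergradients, and Section 5 states the minimax rates. The remaining proofs are in the Appendix.

## 2 PRELIMINARIES

### 2.1 NOTATION AND ASSUMPTIONS

Norms are Euclidean or spectral. Omitting $\xi$ or $\zeta$ denotes the expected function. The sequence of problems is fixed in advance, and $1\le w\le T/2$.

**Assumption A** (Smoothness). *Every sample $f_t(\cdot,\cdot,\xi)$ is $\ell_{f,0}$-Lipschitz with an $\ell_{f,1}$-Lipschitz gradient. Every sample $g_t(\cdot,\cdot,\zeta)$ has an $\ell_{g,1}$-Lipschitz gradient and $\ell_{g,2}$-Lipschitz derivatives $\nabla^2_{\lambda\beta}g_t$, $\nabla^2_{\beta\beta}g_t$.*

**Assumption B** (Strong Convexity). *Every $g_t(\lambda,\cdot,\zeta)$ is $\mu_g$-strongly convex.*

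Enlarging $\ell_{g,1}$ if necessary, we take $\kappa_g:=\ell_{g,1}/\mu_g\ge2$.

**Assumption C** (Noise). *The variance of $\nabla f_t(\lambda,\beta,\xi)$ is at most $\sigma_f^2\le1$. The variances of $\nabla_\beta g_t(\lambda,\beta,\zeta)$, and of the two second derivatives applied to any unit vector, are at most $\sigma_g^2\le1$.*

**Assumption D** (Bounded Decision Space). *The set $\mathcal X\subset\mathbb R^{d_1}$ is compact and convex with diameter at most $S$. The regularizer $h$ is convex and continuous, and $\|\beta_1^*(\lambda)\|\le S$ on $\mathcal X$.*

**Assumption E** (Queries). *In round $t$ the learner first plays $\lambda_t$. It then makes at most $s$ adaptive queries to each of $f_t$ and $g_t$, anywhere in $\mathcal X\times\mathbb R^{d_2}$. A query returns the derivatives of a fresh sample at the query point. Earlier objectives cannot be queried.*

Assumption E covers the stochastic algorithms in Table 1. We write $\tau^2:=\sigma_g^2/s$. In upper bounds, $C$ and $O(\cdot)$ depend only on the constants in Assumptions A, B and D. In lower bounds, $c$ and $C$ are absolute positive constants.

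### 2.2 BREGMAN PROXIMAL GRADIENT

Let $\phi_t$ be continuously differentiable and $\rho$-strongly convex, with Bregman divergence $\mathcal D_{\phi_t}$. For $\alpha>0$, the generalized projection is

$$\mathcal G_t(\lambda,q):=\frac{\lambda-\lambda^+}{\alpha},\qquad \lambda^+:=\arg\min_{z\in\mathcal X}\Big\{\langle q,z\rangle+h(z)+\frac1\alpha\mathcal D_{\phi_t}(z,\lambda)\Big\}.$$

Proposition 1 of Ghadimi et al. (2016) states that

$$\rho\|\mathcal G_t(\lambda,q)-\mathcal G_t(\lambda,q')\|\le\|q-q'\|.\tag{2}$$

Multiplying $\phi_t$ and $\alpha$ by the same constant rescales $\mathcal G_t$ without changing the step. A lower bound therefore has to fix the scale. For lower bounds we assume that $\nabla\phi_t$ is $\chi\rho$-Lipschitz. The $\phi_t$ may be chosen adaptively.

### 2.3 GENERALIZED BILEVEL LOCAL REGRET

With $F_t=0$ for $t\le0$, the regret of [BG] is

$$BLR_w(T):=\sum_{t=1}^T\|\mathcal G_t(\lambda_t,\nabla F_{t,w})\|^2,\qquad \nabla F_{t,w}:=\frac1w\sum_{i=0}^{w-1}\nabla F_{t-i}(\lambda_{t-i}).$$

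Averaging along the trajectory goes back to Aydore et al. (2019), and is related to gradient equilibrium (Angelopoulos et al., 2025). The comparator sequences are

$$V_{1,T}:=\sum_{t=2}^T\sup_{\mathcal X}|F_t-F_{t-1}|,\qquad H_{2,T}:=\sum_{t=2}^T\delta_t^2,\qquad \delta_t:=\sup_{\mathcal X}\|\beta_t^*-\beta_{t-1}^*\|.$$

## 3 TIME SMOOTHING UNDER HYPERGRADIENT ORACLE

Define the surrogate hypergradient $\widetilde\nabla f_t:=\nabla_\lambda f_t-\nabla^2_{\lambda\beta}g_t(\nabla^2_{\beta\beta}g_t)^{-1}\nabla_\beta f_t$. Its norm is at most $G:=(1+\kappa_g)\ell_{f,0}$.

**Lemma 1.** *(Ghadimi & Wang (2018)) Under Assumptions A and B, $\beta_t^*$ is $\kappa_g$-Lipschitz and $\|\widetilde\nabla f_t(\lambda,\beta)-\nabla F_t(\lambda)\|\le C\|\beta-\beta_t^*(\lambda)\|$.*

Our outer update is the follow-the-leader rule (see Kalai & Vempala, 2005):

$$\operatorname{Lead}(q)\in\arg\min_{\lambda\in\mathcal X}\{\langle q,\lambda\rangle+h(\lambda)\}.$$

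It is the Bregman step with an infinite step size. A divergence is nonnegative and vanishes at its reference point, so in every geometry

$$\mathcal G_t(\operatorname{Lead}(q),q)=0.\tag{3}$$

**Theorem 2** (Exact Hypergradients). *The rule $\lambda_t=\operatorname{Lead}(\nabla F_{t-1,w})$ satisfies $\rho^2BLR_w(T)\le4G^2T/w^2$.*

*Proof.* Consecutive window averages differ by at most $2G/w$. Apply (2) and (3). $\square$

*Remark.* These iterates need not settle down. A small $BLR_w$ certifies balance of the recent hypergradients, which is weaker than stationarity of each $F_t$. Our lower bounds show that inner noise obstructs even this weak goal.

## 4 TIME SMOOTHING UNDER HYPERGRADIENT ESTIMATION

### 4.1 STOCHASTIC HYPERGRADIENT ESTIMATION

Set $m:=\lceil\kappa_g\log(2w)\rceil$, assume $s\ge6m$, and set $K:=\lfloor s/6\rfloor$. We use a Neumann series with geometric batch sizes, following Ji et al. (2021). At a point $(\lambda,\beta)$:

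1. Average $s$ gradients of $f_t$ to obtain $(\hat p_\lambda,\hat p_\beta)$.
2. Start from $v=0$. For $i=m-1,\dots,0$, update $v\leftarrow v-(\hat H_iv-\hat p_\beta)/\ell_{g,1}$. Here $\hat H_i$ averages $s_i:=\lceil\frac{s}{6\kappa_g}(1-1/\kappa_g)^i\rceil$ samples of $\nabla^2_{\beta\beta}g_t$.
3. Return $\hat p_\lambda-\hat Jv$, where $\hat J$ averages $K$ samples of $\nabla^2_{\lambda\beta}g_t$.

**Lemma 3.** *This estimator makes at most $s/2$ queries to $g_t$. Its norm is at most $G$, its mean is within $C/w$ of $\widetilde\nabla f_t(\lambda,\beta)$, and its variance is at most $C(\sigma_f^2+\sigma_g^2)/s$.*

### 4.2 PIPELINING THE INNER PROBLEM

The leader can jump across $\mathcal X$, and each jump creates a new inner problem. We therefore change the leader only once every $n$ rounds. While one leader is being played, the inner solver works on the next.

---
**Algorithm 1** Pipelined Time-Smoothed Leader

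**Require:** phase length $n\le w$; inner steps $\eta_j=2/(2\ell_{g,1}+\mu_g\max\{j,0\})$

Initialize $q_0=0$, $\omega=\beta^{(0)}=0$, $\lambda^{(0)}=\operatorname{Lead}(0)$. For $t=1,\dots,T$:

1. Set $k=\lceil t/n\rceil$ and $k'=\lfloor t/n\rfloor$.
2. If $t=(k-1)n+1$, set $\lambda^{(k)}=\operatorname{Lead}(q_{t-1})$ and $j=-2K$.
3. Play $\lambda_t=\lambda^{(k')}$.
4. Repeat $3K$ times: $j\leftarrow j+1$ and $\omega\leftarrow\omega-\eta_j\nabla_\beta g_t(\lambda^{(k)},\omega,\zeta)$.
5. If $t=kn$, set $\beta^{(k)}=\omega$.
6. Compute the estimate $\widehat\nabla_t$ of Section 4.1 at $(\lambda_t,\beta^{(k')})$.
7. Set $q_t=\frac1w\sum_{i=0}^{w-1}\widehat\nabla_{t-i}$, where $\widehat\nabla_t=0$ for $t\le0$.

---

A leader that is $n$ rounds old costs $(n/w)^2$ per round. An inner solution computed in $n$ rounds costs $\tau^2/n$. Balancing the two gives the exponent $2/3$, and the next section shows that no algorithm avoids this trade-off.

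## 5 MINIMAX ANALYSIS

For a drift budget $0\le H\le T$, let $\bar H:=\min\{H,\tau^2T\}$ and

$$\mathcal R:=\frac{T}{w^2}+\frac{\sigma_f^2T}{sw}+T\Big(\frac{\sigma_g^2}{sw}\Big)^{2/3}+\Big(\frac{\sigma_g^2T}{s}\Big)^{2/3}\bar H^{1/3}.\tag{4}$$

**Theorem 4** (Upper Bound). *(Proof in Appendix B) Suppose Assumptions A–E, $s\ge6m$ and $H_{2,T}\le H\le T$. Let $n_*=(\tau^2/(w^{-2}+H/T))^{1/3}$. Algorithm 1 with $n=\max\{1,\lceil n_*\rceil\}$ satisfies*

$$\rho^2\,\mathbb E\,BLR_w(T)\le C\mathcal R$$

*for every $\alpha$, every geometry and every value of $V_{1,T}$.*

**Theorem 5** (Lower Bound). *(Proof in Appendix C) For every $s\ge1$ and every randomized algorithm obeying Assumption E, there is an instance of Assumptions A–D with $H_{2,T}\le H$ such that*

$$(\alpha+\chi\rho)^2\,\mathbb E\,BLR_w(T)\ge c\mathcal R.$$

*In this instance $h=0$, the set $\mathcal X$ is a product of two unit balls, and $d_1,d_2=O(\log(sT))$. The constants in Assumptions A, B and D are absolute, as is a bound on $|F_t|$. The third term of (4) is forced with $H_{2,T}=0$, and the fourth with $V_{1,T}=0$.*

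**Corollary 5.1** (Minimax Rate). *Fix problem constants that admit these instances. For $s\ge6m$, $\alpha=O(\rho)$ and $\chi=O(1)$, the minimax value of $\rho^2\,\mathbb E\,BLR_w(T)$ subject to $H_{2,T}\le H$ is $\Theta(\mathcal R)$.*

The next corollary translates this rate into batch sizes.

**Corollary 5.2** (Samples Needed for Variance Reduction). *Let $\sigma_f=\sigma_g=\rho=1$ and $\alpha,\chi=O(1)$.*

*(a) When $H=0$, a budget $s$ of order $\sqrt w$ is necessary and sufficient for regret $O(T/w)$.*

*(b) A guarantee $O(T/w+V_{1,T}+H_{2,T})$ requires $s=\Omega(w)$. With $s$ of order $w$, Algorithm 1 has regret $O(T/w)$ for all $H\le T$.*

*(c) For $w\ge16$ and $s\le w^4$, every algorithm has regret $\Omega(T/(sw)^{4/5})$ on some instance with $H_{2,T}=0$ and $V_{1,T}=O(T/w)$.*

*Remark.* By (b), the batch size $w$ of Bohne et al. (2024) cannot be reduced in order without weakening their guarantee. Theorem 6 of [BG] uses $O(\log w)$ queries per round, so it cannot hold with a constant independent of $w$. Its inner step $\eta\le1/w$ makes the tracking constants grow with $w$, and the final $O(\cdot)$ absorbs them.

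Finally, we determine how much smoothness restores the factor $1/w$.

**Assumption F** (Additional Smoothness). *For some $\nu\in(0,1]$, the Jacobian of $\beta\mapsto\widetilde\nabla f_t(\lambda,\beta)$ is $\nu$-Hölder, uniformly in $t$ and $\lambda$.*

Under Assumptions A and B, this holds when $\nabla^2f_t$ and $\nabla^3g_t$ are bounded and $\nu$-Hölder. The value $\nu=0$ will mean that Assumption F is not imposed.

**Theorem 6** (Effect of Smoothness). *(Proof in Appendices B and C) Under Assumption F and $H=0$, the bounds of Theorems 4 and 5 hold with $\mathcal R$ replaced by*

$$\mathcal R_\nu:=\frac T{w^2}+\frac{\sigma_f^2T}{sw}+T\Big(\frac{\sigma_g^2}{sw}\Big)^{\frac{2+2\nu}{3+\nu}}.$$

*The upper bound uses $n_*=(w^2\tau^{2+2\nu})^{1/(3+\nu)}$, and its constant also depends on the Hölder constant.*

## 6 CONCLUSION

A window of length $w$ reduces the cost of outer noise by the factor $w$. Under the standard assumptions it reduces the cost of inner noise only by $w^{2/3}$, and it leaves the cost of inner drift unchanged. For a fixed inner solution, one more derivative restores the full factor. We have not optimized the dependence on $\kappa_g$. The exact rate under an additional budget on $V_{1,T}$ also remains open, and Corollary 5.2(c) is a lower bound for it.

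## REFERENCES

- A. Angelopoulos, M. Jordan, R. Tibshirani. Gradient equilibrium in online learning: theory and applications. 2025.
- S. Aydore, T. Zhu, D. Foster. Dynamic local regret for non-convex online forecasting. NeurIPS, 2019.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- [BG] Bregman geometry for stochastic online bilevel optimization. Manuscript.
- J. Bohne, D. Rosenberg, G. Kazantsev, P. Polak. Online nonconvex bilevel optimization with Bregman divergences. arXiv:2409.10470, 2024.
- J. Bohne, I. Petrulionyte, M. Arbel, J. Mairal, P. Polak. Non-stationary functional bilevel optimization. arXiv:2601.15363, 2026.
- S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 2016.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. 2018.
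- E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML, 2017.
- Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. NeurIPS, 2020.
- K. Ji, J. Yang, Y. Liang. Bilevel optimization: convergence analysis and enhanced design. ICML, 2021.
- T. Jia, C. Chen. Fully first-order algorithms for online bilevel optimization. arXiv:2602.11665, 2026.
- T. Jia, H. Wang, C. Chen. Achieving better local regret bound for online non-convex bilevel optimization. arXiv:2602.06457, 2026.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- S. Lin, D. Sow, K. Ji, Y. Liang, N. Shroff. Non-convex bilevel optimization with time-varying objective functions. NeurIPS, 2023.
- P. Nazari, B. Hou, D. A. Tarzanagh, L. Shen, G. Michailidis. Stochastic regret guarantees for online zeroth- and first-order bilevel optimization. NeurIPS, 2025.
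- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.
- D. A. Tarzanagh, P. Nazari, B. Hou, L. Shen, L. Balzano. Online bilevel optimization: regret analysis of online alternating gradient methods. AISTATS, 2024.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. 2009.

## A PRELIMINARIES

Let $\Pi$ be the Euclidean projection onto the decision set, and let $\mathcal P(\lambda,q):=\lambda-\Pi(\lambda-q)$. Both $\Pi$ and $I-\Pi$ are nonexpansive, so $\mathcal P$ is $1$-Lipschitz in each argument. The first lemma reduces every geometry to $\mathcal P$.

**Lemma 7.** *If $h=0$, then $\|\mathcal P(\lambda,q)\|\le(\alpha+\chi\rho)\|\mathcal G_t(\lambda,q)\|$.*

*Proof.* Put $e=(\nabla\phi_t(\lambda^+)-\nabla\phi_t(\lambda))/\alpha$. The optimality condition for $\lambda^+$ says that $\mathcal P(\lambda^+,q+e)=0$. Hence $\|\mathcal P(\lambda,q)\|\le\|\lambda-\lambda^+\|+\|e\|$, which gives the claim. $\square$

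**Lemma 8.** *On the unit ball, for a unit vector $u$ and $b>0$, we have $\|\mathcal P(y,-bu)\|\ge\frac b{2+b}\|y-u\|$.*

*Proof.* Let $y^+=\Pi(y+bu)$. Using $\|y^+\|\le1$ and then the projection inequality $\langle y+bu-y^+,u-y^+\rangle\le0$,

$$\tfrac b2\|u-y^+\|^2\le b\langle u,u-y^+\rangle\le\|y-y^+\|\,\|u-y^+\|.$$

The triangle inequality now gives $\|y-u\|\le(1+2/b)\|y-y^+\|$. $\square$

Let $\mathcal C:=\{\pm d^{-1/2}\}^d$. For $\theta\in\mathcal C$, a *$\gamma$-sample of $\theta$* is a random element of $\mathcal C$ with independent coordinates and mean $\gamma\theta$.

**Lemma 9.** *Let $\theta$ be uniform on $\mathcal C$. Draw conditionally independent $\gamma_i$-samples of $\theta$, where the $\gamma_i$ are fixed and $\sum_i\gamma_i^2\le1/8$. Compute at most $L$ guesses from these samples and independent randomness. The probability that some guess is within $1/4$ of $\theta$ is at most $\sqrt L\,e^{-d/8}$.*

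*Proof.* Let $P_0$ be the law under which the samples are uniform and independent of $\theta$. Two points of $\mathcal C$ within $1/4$ of the same guess have inner product at least $7/8$. By Hoeffding's inequality, success has $P_0$-probability at most $Le^{-(7/8)^2d/2}\le Le^{-3d/8}$. The likelihood ratio of the true law to $P_0$ has second moment $\prod_i(1+\gamma_i^2)^d\le e^{d/8}$ under $P_0$. Apply Cauchy–Schwarz. $\square$

## B PROOF OF THE UPPER BOUNDS

*Proof of Lemma 3.* The number of inner queries is at most $s/6+m+K\le s/2$. Since $\|I-\hat H_i/\ell_{g,1}\|\le1-1/\kappa_g$, every iterate has $\|v\|\le\ell_{f,0}/\mu_g$. This gives the norm bound.

Write $A=\nabla^2_{\beta\beta}g_t$ and $B=I-A/\ell_{g,1}$, and let $v_i$ be the iterate multiplied by $\hat H_i$. The final iterate is

$$v=(I-B^m)A^{-1}\hat p_\beta-\frac1{\ell_{g,1}}\sum_{i=0}^{m-1}B^i(\hat H_i-A)v_i.$$

The summands are martingale differences. Their total second moment is at most $C\sigma_g^2\sum_i(1-1/\kappa_g)^{2i}/s_i\le C\sigma_g^2/s$. The averages $\hat p$ and $\hat J$ add variance at most $C(\sigma_f^2+\sigma_g^2)/s$. Finally, $\hat J$ is independent of $v$ and $\|B^m\|\le1/(2w)$, which gives the bias bound. $\square$

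Let $\mathbb E_{k-1}$ denote expectation given the first $(k-1)n$ rounds. These rounds determine $\lambda^{(k)}$. For $1\le k\le T/n$, define the initial error, the drift and the final error of phase $k$:

$$R_k:=\|\beta^{(k-1)}-\beta^*_{(k-1)n+1}(\lambda^{(k)})\|,\qquad D_k:=\sum_{t=(k-1)n+2}^{kn}\delta_t,\qquad \Delta_k:=\beta^{(k)}-\beta^*_{kn}(\lambda^{(k)}).$$

We will use the following inequality, obtained by separating the cases $a\ge b$ and $a<b$:

$$\min\{a+b,(a+b)^p\}\le2a+4b^p\qquad(a,b\ge0,\ 1\le p\le2).\tag{5}$$

**Lemma 10.** *For each such $k$,*

$$(\mathbb E_{k-1}\|\Delta_k\|^2)^{1/2}\le\frac{R_k}{2w}+D_k+\frac{C\tau}{\sqrt n}.\tag{6}$$

*Moreover, $\sum_k\mathbb ER_k^2\le C(T/n+nH)$. If $H=0$, then $\mathbb ER_k^2\le C$ and*

$$\|\mathbb E_{k-1}\Delta_k\|\le C\Big(\frac{1+R_k}w+\frac{\tau^2}n\Big).\tag{7}$$

*Proof.* Put $\varepsilon_j=\mu_g\eta_j$. For $j\le0$ we have $\varepsilon_j=1/\kappa_g$, and for $j\ge1$ we have $\varepsilon_{j-1}=\varepsilon_j/(1-\varepsilon_j/2)$. Thus, for all $j$,

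$$(1-\varepsilon_j)\varepsilon_{j-1}\le(1-\varepsilon_j/2)\varepsilon_j,\qquad\varepsilon_{j-1}\le2\varepsilon_j.\tag{8}$$

Let $p_j$ be the conditional root mean square distance from the iterate after step $j$ to the current inner solution, with $p_{-2K}=R_k$. Let $d_j$ be the distance this solution moves just before step $j$. An exact gradient step contracts by $1-\varepsilon_j$, so

$$p_j^2\le(1-\varepsilon_j)^2(p_{j-1}+d_j)^2+\varepsilon_j^2\sigma_g^2/\mu_g^2.$$

By (8), $(1-\varepsilon_j)^2\varepsilon_{j-1}+\varepsilon_j^2\le\varepsilon_j$. Induction and the triangle inequality in $\mathbb R^2$ give

$$p_j\le R_k\prod_{i=1-2K}^{j}(1-\varepsilon_i)+\sum_{i\le j}d_i+\frac{\sigma_g}{\mu_g}\sqrt{\varepsilon_j}.\tag{9}$$

For $j\ge-K$ the product is at most $e^{-K/\kappa_g}\le1/(2w)$. The last index of the phase is at least $Kn$, where $\varepsilon_j\le24/(sn)$. This proves (6).

By Lemma 1, $R_{k+1}\le\|\Delta_k\|+\kappa_gS+\delta_{kn+1}$. Together with (6),

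$$(\mathbb ER_{k+1}^2)^{1/2}\le\tfrac12(\mathbb ER_k^2)^{1/2}+C+D_k+\delta_{kn+1}.$$

Since $R_1\le S$ and $\sum_k(D_k+\delta_{kn+1})^2\le nH$, both claims about $R_k$ follow.

Now let $H=0$, and let $\bar p_j$ be the norm of the conditional mean error after step $j$. Linearize $\nabla_\beta g_t(\lambda^{(k)},\cdot)$ at its minimizer. The Hessian there is fixed under the conditioning. At distance $z$ the remainder is at most $C\min\{z,z^2\}$, so its conditional mean at step $j$ is at most $C\min\{p_{j-1},p_{j-1}^2\}$. By (5), (8) and (9), for $j>-K$,

$$\bar p_j\le(1-\varepsilon_j)\bar p_{j-1}+C'\varepsilon_j\big(R_k/w+\sigma_g^2\varepsilon_j\big).$$

Another induction using (8) yields

$$\bar p_j\le p_{-K}\prod_{i=1-K}^j(1-\varepsilon_i)+C'R_k/w+2C'\sigma_g^2\varepsilon_j.$$

At the last index the product is at most $1/(2w)$, and $p_{-K}\le R_k+C$. This proves (7). $\square$

*Proof of Theorem 4.* The point $\lambda_t$ is the leader of some $q_{t'}$ with $0<t-t'<2n$. By (2), (3) and Lemma 3,

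$$\rho\|\mathcal G_t(\lambda_t,\nabla F_{t,w})\|\le\|q_t-\nabla F_{t,w}\|+4Gn/w.$$

For $t\ge n$ put $e_t:=\widetilde\nabla f_t(\lambda_t,\beta^{(\lfloor t/n\rfloor)})-\nabla F_t(\lambda_t)$, and put $e_t=0$ otherwise. Apart from the window average of the $e_t$, the difference $q_t-\nabla F_{t,w}$ has three parts:

- The estimator noise is an average of martingale differences, with second moment at most $C(\sigma_f^2+\sigma_g^2)/(sw)$.
- The Neumann bias has norm at most $C/w$.
- The surrogate errors of the first $n-1$ rounds contribute at most $2Gn/w$.

Therefore

$$\rho^2\mathbb E\,BLR_w(T)\le C\bigg(\frac{Tn^2}{w^2}+\frac{T(\sigma_f^2+\sigma_g^2)}{sw}+\sum_{t=1}^T\mathbb E\Big\|\frac1w\sum_{i=0}^{w-1}e_{t-i}\Big\|^2\bigg).\tag{10}$$

By Jensen's inequality, the last sum is at most $\sum_t\mathbb E\|e_t\|^2$. For $k=\lfloor t/n\rfloor\ge1$, Lemma 1 gives $\|e_t\|\le C(\|\Delta_k\|+\sum_{i=kn+1}^t\delta_i)$. This drift sum and $D_k$ each have at most $n-1$ terms. Cauchy–Schwarz and Lemma 10 give

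$$\sum_t\mathbb E\|e_t\|^2\le C\Big(\frac{T+n^2H}{w^2}+\frac{T\tau^2}n+n(n-1)H\Big)\le C\Big(\frac T{w^2}+\frac{T\tau^2}n+n(n-1)H\Big).$$

The last step uses $H\le T$ when $n=1$.

If $n_*\le1$, then $n=1$ and $\tau^2\le w^{-2}+\bar H/T$. If $n_*>1$, then $\bar H=H$ and $n_*\le n\le2n_*$. In both cases $n\le\lceil w^{2/3}\rceil\le w$, and

$$\frac{Tn^2}{w^2}+\frac{T\tau^2}n+n(n-1)H\le\frac T{w^2}+5T\tau^{4/3}\Big(\frac1{w^2}+\frac{\bar H}T\Big)^{1/3}.$$

Since also $\tau^2/w\le(\tau^2/w)^{2/3}$, the theorem follows from (10). $\square$

The next proof uses the fact that smoothness makes a plug-in bias of higher order, as in nested estimation (Hu et al., 2020).

*Proof of Theorem 6, upper bound.* For $k=\lfloor t/n\rfloor\ge1$, let $\bar e_t=\mathbb E_{k-1}e_t$. The vector $e_t$ is determined by the first $kn$ rounds. Hence the centered vectors $e_t-\bar e_t$ belonging to different $k$ are orthogonal. Each $k$ has at most $n$ rounds, so by Lemma 10 their window average has second moment at most

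$$\frac nw\max_t\mathbb E\|e_t\|^2\le C\Big(\frac1{w^2}+\frac{\tau^2}w\Big).$$

By Assumption F and Lemma 1, $e_t$ equals $B_t\Delta_k$ plus a remainder of norm at most $C\min\{\|\Delta_k\|,\|\Delta_k\|^{1+\nu}\}$. The matrix $B_t$ is bounded and is fixed under $\mathbb E_{k-1}$. Jensen's inequality and (5)–(7) give

$$\mathbb E\|\bar e_t\|^2\le C\big(w^{-2}+(\tau^2/n)^{1+\nu}\big).$$

Substitute both bounds into (10). The claim follows from $n_*\le n\le n_*+1$ and

$$\frac{n_*^2}{w^2}=\Big(\frac{\tau^2}{n_*}\Big)^{1+\nu}=\Big(\frac{\tau^2}w\Big)^{\frac{2+2\nu}{3+\nu}}\ge\frac{\tau^2}w.\tag{11}$$

When $\tau=0$, the terms involving $\tau$ are absent. $\square$

## C PROOF OF THE LOWER BOUNDS

Set $N=4sT^2$ and $d=\lceil16\log N\rceil$, so that $e^{-d/8}\le N^{-2}$. Write $\lambda=(x,y)$, where $x$ and $y$ range over the unit balls of $\mathbb R^2$ and $\mathbb R^d$. The map $\mathcal P$ splits over these two factors. By Lemma 7 it suffices to bound

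$$\mathcal L:=\sum_{t=1}^T\|\mathcal P_t\|^2,\qquad\mathcal P_t:=\mathcal P(\lambda_t,\nabla F_{t,w}).$$

We use random instances drawn before play. A bound on $\mathbb E\mathcal L$ then holds for at least one fixed instance.

Divide time into $\lfloor T/(2w)\rfloor\ge T/(4w)$ epochs, each with $w$ *idle* rounds followed by $w$ *active* rounds. Leftover rounds are idle. If a sequence $A_t\in\mathbb R^d$ vanishes outside the active rounds, then

$$\frac1w\sum_{i=0}^{w-1}(A_{t-i}-A_{t-i-1})=\frac{A_t}w\qquad\text{for active }t.\tag{12}$$

### C.1 THE FIRST TWO TERMS

**Lemma 11.** *With $g_t=\frac12\|\beta\|^2$, one can force $\mathbb E\mathcal L\ge cT/w^2$. One can also force $\mathbb E\mathcal L\ge c\sigma_f^2T/(sw)$.*

*Proof.* Fix a unit vector $u$. For the first claim, set $A_t=\vartheta_tu/2$ in active rounds, with independent uniform signs $\vartheta_t$, and let $f_t=\langle A_t-A_{t-1},y\rangle$. The play $y_t$ is independent of $\vartheta_t$, so $\vartheta_t\langle u,y_t\rangle\ge0$ with probability at least $1/2$. On that event, (12) and Lemma 8 give $\|\mathcal P_t\|\ge1/(6w)$.

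For the second claim, draw one uniform sign $\vartheta$ per epoch. Let $f_t=0$ in idle rounds. In active rounds let $f_t=\sigma_f\xi\langle u,y\rangle$, where $\xi=\pm1$ has mean $\vartheta\gamma$ and $\gamma=1/(4\sqrt{sw})$. The two laws of an epoch's samples have relative entropy at most $3sw\gamma^2=3/16$. By Pinsker's inequality their total variation distance is at most $1/3$. Thus $\vartheta\langle u,y_t\rangle\ge0$ with probability at least $1/3$. In the $i$-th active round with $i\ge w/2$, Lemma 8 then gives $\|\mathcal P_t\|\ge\gamma\sigma_f/6$. Sum over rounds. $\square$

### C.2 A TERM HIDDEN AT THE INNER SOLUTION

Hiding a perturbation where an algorithm never queries is a classical device (Nemirovski & Yudin, 1983). Here the perturbation sits at the inner solution. It therefore affects the true hypergradient, while inner noise keeps the learner from locating it.

Fix a smooth function $\psi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Put $\psi(z)=\psi_0(\|z\|^2)$. Its derivatives of each order are bounded independently of the dimension. For an integer $n$ and a small absolute constant $c_0\le1/2$, set

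$$\gamma=\frac1{4\sqrt{sn}},\qquad r=c_0\sigma_g\gamma=\frac{c_0\tau}{4\sqrt n},\qquad\Lambda=r^{1+\nu}.$$

We may assume $\sigma_g>0$. Draw one uniform sign $\vartheta$ for the whole run, and use the noiseless outer objective

$$f_t=-x_1+\langle A_t-A_{t-1},y\rangle+\vartheta\Lambda r\arctan(x_2/r)\,\psi\big(16(\beta-\beta_t^\circ)/r\big).\tag{13}$$

The centers $\beta_t^\circ$ are specified below. The last summand, the *hidden term*, may be omitted in some rounds. Its derivatives of order $j\le3$ are $O(r^{2+\nu-j})$. Hence it satisfies Assumption A and has a $\nu$-Hölder Hessian, with absolute constants. Our inner objectives will depend on neither $x$ nor $\vartheta$.

The *reference run* uses the same randomness but has $\vartheta=0$. A *hit* is a query to $f_t$ with $\|\beta-\beta_t^\circ\|\le r/8$, in a round where the hidden term is present.

**Lemma 12.** *Suppose that the reference run has no hit with probability at least $1/2$. Suppose also that every epoch has at least $w/4$ marked active rounds in which the hidden term is present and*

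$$\beta_t^*(\lambda_t)\ne\beta_t^\circ\quad\Longrightarrow\quad\|\mathcal P_t\|\ge\Lambda/30.\tag{14}$$

*Then $\mathbb E\mathcal L\ge c\Lambda^2T$.*

*Proof.* Without a hit, the runs with $\vartheta=+1$ and $\vartheta=-1$ both coincide with the reference run. Write $\mathcal P_t^\pm$ for their residuals. In an active round, the $x$-part of $\nabla F_{t,w}$ is $(-1,\vartheta z_t)$. Here $z_t\in[0,1]$ is the window average of the nonnegative numbers

$$\frac{\Lambda}{1+x_{i,2}^2/r^2}\,\psi\big(16(\beta_i^*(\lambda_i)-\beta_i^\circ)/r\big),$$

with zero for rounds $i$ that omit the hidden term. Lemma 8 gives $\|\mathcal P_t^\pm\|\ge\frac13|x_{t,2}\pm z_t/\sqrt{1+z_t^2}|$, and so

$$\|\mathcal P_t^+\|^2+\|\mathcal P_t^-\|^2\ge\tfrac19(x_{t,2}^2+z_t^2).\tag{15}$$

Call a marked round *engaged* if $|x_{t,2}|\le r$ and $\beta_t^*(\lambda_t)=\beta_t^\circ$. In any other marked round, (14), (15) and $r\ge\Lambda$ show that the left side of (15) is at least $c\Lambda^2$.

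In the $j$-th engaged round of an epoch, the window contains $j$ engaged rounds, so $z_t\ge j\Lambda/(2w)$. By (15), $E$ engaged rounds contribute at least $\Lambda^2E^3/(108w^2)$ in total.

One of the two kinds includes at least $w/8$ rounds. Each epoch therefore contributes at least $c\Lambda^2w$. Sum over epochs and average over $\vartheta$. $\square$

### C.3 A FIXED INNER PROBLEM

The next construction steers the window average toward a new random direction every $n$ rounds. The learner must follow it, and has too little time to solve the inner problem there.

**Lemma 13.** *Let $n\le w$ be a positive multiple of $4$, and let $a\in(0,1]$ satisfy $an/w\ge(\tau^2/n)^{(1+\nu)/2}$. There is a random instance satisfying Assumptions A–D, and F if $\nu>0$, with*

$$H_{2,T}=0,\qquad V_{1,T}\le CaT/n,\qquad\mathbb E\mathcal L\ge cT(\tau^2/n)^{1+\nu}.$$

*Proof.* **Inner objective.** Fix unit vectors $u_1,\dots,u_N\in\mathbb R^d$ at pairwise distance at least $1$. They exist because two uniform points of $\mathcal C$ have inner product above $1/2$ with probability at most $e^{-d/8}\le N^{-2}$. The *cells* $\{y:\|y-u_j\|\le2/5\}$ are disjoint.

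Draw independent uniform $\theta_1,\dots,\theta_N\in\mathcal C$. In every round use

$$g(\lambda,\beta,\zeta)=\tfrac12\|\beta\|^2-c_0\sigma_g\psi(\beta)\sum_{j=1}^N\psi(5(y-u_j))\langle\beta,\zeta_j\rangle,$$

where the $\zeta_j$ are independent $\gamma$-samples of the $\theta_j$. The derivatives of the second term up to order four are at most $Cc_0\sigma_g$. For small $c_0$, all assumptions therefore hold, with $\mu_g=1/2$ and $\ell_{g,1}=2$. Since $\psi=1$ on the unit ball, the inner solution is

$$\beta^*(\lambda)=r\sum_j\psi(5(y-u_j))\theta_j.$$

It does not depend on $t$. The answer to an inner query depends on $\zeta_j$ only if the query lies in cell $j$.

**Outer objective.** Cut the active part of each epoch into $\lfloor w/n\rfloor$ blocks of length $n$. For each block, draw an independent uniform index $J\in\{1,\dots,N\}$. In its $i$-th round use (13) with

$$A_t=-a\min\{i,n-i\}\,u_J,\qquad\beta_t^\circ=r\theta_J.$$

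Outside the blocks, set $A_t=0$ and omit the hidden term. Then $\|A_t-A_{t-1}\|\le a$. The hypothesis gives $\Lambda\le an/(4w)$. The function $F_t$ changes at most three times per block, each time by $O(a)$, which bounds $V_{1,T}$.

**Marked rounds.** Mark the rounds with $n/4<i\le3n/4$. Each epoch has at least $w/4$ of them. By the formula for $\beta^*$, the hidden term adds at most $C_1\Lambda r$ to $\nabla_yF_t$, where $C_1$ is independent of $c_0$. By (12), in a marked round the $y$-part of $\nabla F_{t,w}$ is within $C_1\Lambda r$ of $-bu_J$, for some $b\in[\Lambda,1]$.

If $\beta^*(\lambda_t)\ne r\theta_J$, then $\|y_t-u_J\|>1/5$. Lemma 8 gives $\|\mathcal P_t\|\ge\Lambda/15-C_1\Lambda r$. Taking $c_0\le1/(30C_1)$ proves (14).

**No hit.** Fix a block. The reference run before this block is independent of its index $J$ and makes at most $sT$ inner queries. It has therefore queried cell $J$ with probability at most $sT/N$.

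Now condition on $J$, and modify the reference run by replacing every draw of $\zeta_J$ before the block by zero. Unless cell $J$ was queried earlier, this changes nothing. Up to the end of the block, the modified run depends on $\theta_J$ only through at most $sn$ samples, and $sn\gamma^2\le1/8$. Apply Lemma 9 to the guesses $\beta/r$ given by its outer queries in the block. It has a hit there with probability at most $\sqrt{sT}/N^2$.

Summing over at most $T$ blocks bounds the probability of a hit by $T(sT/N+\sqrt{sT}/N^2)\le1/2$. Lemma 12 completes the proof. $\square$

### C.4 A FIXED OUTER OBJECTIVE

The last construction moves the inner solution along random tents, as in nonparametric regression (Tsybakov, 2009); see also the block construction of Besbes et al. (2015). The hidden term travels with the inner solution, so $F_t$ never changes.

**Lemma 14.** *There is a random instance with $V_{1,T}=0$, $H_{2,T}\le H$ and $\mathbb E\mathcal L\ge c(\tau^2T)^{2/3}\bar H^{1/3}$.*

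*Proof.* Assume $\bar H>0$. Take $\nu=0$ and $n=\lceil(\tau^2T/\bar H)^{1/3}\rceil\le2(\tau^2T/\bar H)^{1/3}$. For $0\le k\le\lceil T/n\rceil$, draw independent uniform $\theta_k\in\mathcal C$ and set

$$b_k(t)=\max\{0,\,1-|t/n-k|\}.$$

Tents of equal parity are never positive together. In every round some tent is at least $1/2$.

Write $\beta\in\mathbb R^{2d}$ as an even half and an odd half. Let $g_t=\frac12\|\beta\|^2-c_0\sigma_g\langle\beta,\zeta\rangle$. The two halves of $\zeta$ are drawn independently. Each is a $\gamma b_k(t)$-sample of $\theta_k$, for the positive tent $k$ of its parity, and is uniform on $\mathcal C$ if there is none. The variance is at most $2c_0^2\sigma_g^2\le\sigma_g^2$, and

$$\beta_t^*=r\Big(\sum_{k\text{ even}}b_k(t)\theta_k,\ \sum_{k\text{ odd}}b_k(t)\theta_k\Big),\qquad H_{2,T}\le\frac{2Tr^2}{n^2}\le\frac{T\tau^2}{n^3}\le H.$$

Use (13) in every round, with $A_t=0$ and $\beta_t^\circ=\beta_t^*$. Then $F_t=-x_1+\vartheta r^2\arctan(x_2/r)$ for all $t$, so $V_{1,T}=0$. Mark every active round. Condition (14) holds vacuously.

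The reference run depends on $\theta_k$ through at most $2sn$ samples, and $2sn\gamma^2=1/8$. Suppose a hit occurs when $b_k(t)\ge1/2$. Dividing the corresponding half of the query by $rb_k(t)$ gives a guess within $1/4$ of $\theta_k$. By Lemma 9 and a union bound over $k$, a hit has probability at most $2T\sqrt{sT}/N^2\le1/2$. Lemma 12 gives $\mathbb E\mathcal L\ge cT\tau^2/n$, which is the claim. $\square$

### C.5 COMPLETING THE PROOFS

*Proof of Theorem 5 and of the lower bound in Theorem 6.* It suffices to force each term separately. Lemma 11 gives the first two terms, and its instances satisfy Assumption F. Lemma 14 gives the fourth term of (4).

For the third term, let $n_*=(w^2\tau^{2+2\nu})^{1/(3+\nu)}\le w^{2/3}$. By (11), the target is $Tn_*^2/w^2$. If $n_*<1$ or $w<8$, this is at most $16T/w^2$, and Lemma 11 applies. Otherwise let $n$ be the least multiple of $4$ with $n\ge n_*$. Then $n\le\min\{w,5n_*\}$, and (11) shows that Lemma 13 applies with $a=1$ and gives the target. Lemma 7 converts each bound on $\mathcal L$ into a bound on $BLR_w(T)$. $\square$

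*Proof of Corollary 5.2.* Part (a) follows from Theorems 4 and 5 with $H=0$.

For (b), let $s\le w$ and apply Lemma 14 with $H=T/w$. It gives $V_{1,T}=0$ and regret at least $c(w/s)^{2/3}T/w$, which forces $s=\Omega(w)$. The upper bound follows from Theorem 4, because the last term of (4) is at most $T/s$.

For (c), let $n$ be the least multiple of $4$ with $n\ge(w^4/s)^{1/5}$. Then $n\le\min\{w,5(w^4/s)^{1/5}\}$. Lemma 13 applies with $\nu=0$ and $a=n/w$. It gives $V_{1,T}\le CT/w$ and regret at least $cT/(sn)\ge c'T/(sw)^{4/5}$. $\square$
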